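\documentclass{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\renewcommand{\paragraph}[1]{\smallskip\noindent\textbf{#1}}
\newcommand{\n}[1]{\overline{#1}}
\newcommand{\res}[2]{#1{\downharpoonright}#2}

\begin{document}

\title{Interpolation Properties of Labeled Systems:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Model checkers often extract several Craig interpolants from one propositional
resolution refutation and need them to satisfy a joint property, or
``collective''. Gurfinkel, Rollini and Sharygina characterized the families of
Labeled Interpolation Systems that have generalized simultaneous abstraction.
This paper gives a short, self-contained proof of their theorem in its original
setting, where each labeling treats all occurrences of a variable alike.
Sufficiency is one induction with two pivot cases, and holds without this
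assumption as well. Necessity is one refutation with two resolution steps.
Neither argument depends on the number of interpolants. In the same setting, the
proof also yields the conditions for simultaneous abstraction and for path,
state-transition and tree interpolation.
\end{abstract}

\section{Introduction}

Craig interpolants are a standard source of abstractions in hardware and software
model checking~\cite{McM03,JM05,McM06}; see~\cite{Rum26} for a recent survey. An
interpolant of an unsatisfiable conjunction $A\wedge B$ is a consequence of $A$
that contradicts $B$ and mentions only variables common to both.

Applications usually need several interpolants that fit together. Suppose, for
example, that $\phi_1$ and $\phi_2$ encode two procedures and $\phi_3$ an error
condition. The summaries computed for $\phi_1$ and for $\phi_2$ should jointly
imply the summary computed for $\phi_1\wedge\phi_2$. Gurfinkel, Rollini and
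Sharygina~\cite{GRS13} call such requirements \emph{collectives}. With $n$
procedures in place of two, this one is \emph{$n$-generalized simultaneous
abstraction} ($n$-GSA).

Their main theorem~\cite[Theorem~10]{GRS13} concerns the propositional Labeled
Interpolation Systems (LISs) of D'Silva et al.~\cite{DKPW10}. All interpolants are
computed from a common refutation, each with its own labeling, and each labeling is
\emph{uniform}: it treats all occurrences of a variable alike. The theorem says that
such a family has $n$-GSA exactly when its labels satisfy two explicit constraints.
This paper reproves it and contributes as follows.

{\em Contribution 1:} Sufficiency follows from one invariant: \emph{an assignment
that satisfies all partial interpolants of a clause satisfies a literal of that
clause which no labeling marks $a$}. Here the conclusion of $n$-GSA has first been
turned into a further hypothesis by duality. The induction only asks whether or not
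some labeling marks the pivot $a$, and it does not need uniformity
(Lemma~\ref{lem:suff}).

{\em Contribution 2:} For uniform labelings, necessity follows from one refutation
with three leaves. It works for every $n$ and for every violation, even one that
affects a single variable (Lemma~\ref{lem:nec}).

{\em Contribution 3:} The two lemmas allow part of the formula to remain
unabstracted. The conditions on uniform labelings for the other collectives
of~\cite{GRS13} are then instances of the same theorem, and need no reductions
between collectives (see \S\ref{sec:lis}).

\paragraph{Related Work.}
The characterization is due to~\cite{GRS13} (see also~\cite{Rol14}), and we know of
no simpler earlier proof of it. There, sufficiency is first shown for $n=2$ under
tightened constraints, by a case analysis over the seven ways in which a pivot can
be shared and over its labels. The constraints are then relaxed using results on
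interpolant strength, and the argument is outlined for larger $n$. Necessity uses
five counterexamples, a theorem on sub-families and an induction on $n$. None of
these steps is needed here. Earlier, Rollini, Sery and Sharygina~\cite{RSS12} gave
sufficient conditions for path interpolation and simultaneous abstraction.
Jan\v{c}\'ik et al.~\cite{JKRS14} study path interpolation for an extension of LISs.

Our proof borrows several ideas. Exchanging $A$ with $B$ and negating the
interpolant is a known duality~\cite{DKPW10,DS10}; in~\cite{GRS13} it is used to
obtain GSA only when the last system is symmetric, as is that of
Huang~\cite{H95}, Kraj\'i\v{c}ek~\cite{Kra97} and Pudl\'ak~\cite{Pud97}. Letting an
assignment select an antecedent of each inference goes back
to~\cite{Kra97,Pud97}. For one labeling, our invariant is one half of the usual
correctness invariant of LISs~\cite{DKPW10}. Christ and Hoenicke~\cite{CH16} use a
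related invariant for tree interpolants, based on projecting literals onto tree
nodes. What we add is the form of the invariant for arbitrary families of
labelings, and the single counterexample. No result of these papers is assumed in
the proofs.

\section{Interpolation Systems}
\label{sec:sys}

This section fixes notation and writes all the collectives in a common form. We use
$[n]$ for $\{1,\ldots,n\}$ and $\n{\phi}$ for the negation of $\phi$.

\paragraph{Interpolation System.}
Let $V$ be a finite index set and $\Phi=\{\phi_v\}_{v\in V}$ an inconsistent
collection of propositional formulae. For $X\subseteq V$, put
$\Phi_X=\bigwedge_{v\in X}\phi_v$. We call $X$ a \emph{configuration}; it stands for
the split $A=\Phi_X$, $B=\Phi_{V\setminus X}$. An \emph{interpolation system}
returns an interpolant $I_X$ for this split, with $I_\emptyset\equiv\top$ and
$I_V\equiv\bot$. A \emph{family} provides one system for each interpolant that a
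collective mentions.

\paragraph{Collectives.}
Let $X_1,\ldots,X_k$ ($k\geq0$) be pairwise disjoint subsets of $Y\subseteq V$, and
let $X_0$ be the rest of $Y$. The \emph{step} $(X_1,\ldots,X_k;Y)$ is the
implication
\begin{equation}
\label{eq:step}
\Phi_{X_0}\wedge I_{X_1}\wedge\cdots\wedge I_{X_k}\implies I_Y. \tag{$*$}
\end{equation}
Each collective of~\cite{GRS13} requires certain steps to be valid for every
inconsistent~$\Phi$.
\begin{itemize}
\item \emph{$n$-Generalized Simultaneous Abstraction (GSA)}: the step
  $(\{1\},\ldots,\{n\};[n])$, with $V=[n+1]$. For $n=2$ it is called BGSA.
\item \emph{$n$-Simultaneous Abstraction (SA)}: the same step, with $V=[n]$.
\item \emph{$n$-Path Interpolation (PI)}: the steps $([i];[i+1])$ for
  $0\leq i<n$, with $V=[n]$.
\item \emph{$n$-State-Transition Interpolation (STI)}: the steps
  $([i],\{i+1\};[i+1])$ for $0\leq i<n$, with $V=[n]$.
\item \emph{$T$-Tree Interpolation (TI)}, for a rooted tree $T$ on $V$: the step
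  $(F_{c_1},\ldots,F_{c_k};F_v)$ for each node $v$ with children
  $c_1,\ldots,c_k$. Here $F_v$ consists of $v$ and its descendants.
\end{itemize}

\section{Collectives of Labeled Interpolation Systems}
\label{sec:lis}

We recall the definition of LISs, prove the characterization for families, and then
specialize it to single systems.

\paragraph{Resolution Proofs.}
Each $\phi_v$ is now a finite, possibly empty, set of clauses. No clause contains
complementary literals. Resolution derives $C^+\vee C^-$ from the
\emph{antecedents} $C^+\vee p$ and $C^-\vee\n{p}$. The variable $p$ is the
\emph{pivot}, and $p$ and $\n{p}$ are the \emph{pivot literals} of the two
antecedents. A \emph{refutation} of $\Phi$ derives the empty clause from leaves
each of which is taken from a specified $\phi_v$.

\paragraph{Labelings.}
A \emph{labeling} $L$ for a configuration $X$ gives each literal of each leaf a
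label $a$, $b$ or $ab$. The label is forced to be $a$ if the variable occurs only in
$A$, and $b$ if it occurs only in $B$. Labels are ordered by $b\preceq ab\preceq a$.
The \emph{join} of two labels is their common value if they are equal, and $ab$
otherwise. A literal of a resolvent keeps its label if it comes from one antecedent,
and gets the join if it comes from both. A pivot gets the join of the labels of its
two literals.

Write $\res{C}{\alpha}$ for the disjunction of the literals of $C$ labeled $\alpha$.
The LIS defined by $L$ attaches a \emph{partial interpolant} $I(C)$ to each clause of
the refutation~\cite{DKPW10}. For a leaf,
\[
I(C)=\res{C}{b}\ \text{ if } C\in A,\qquad
I(C)=\neg(\res{C}{a})\ \text{ if } C\in B.
\]
For a resolvent, with $I^+=I(C^+\vee p)$ and $I^-=I(C^-\vee\n{p})$,
\[
I(C^+\vee C^-)=
\begin{cases}
I^+\vee I^- & \text{if the pivot has label } a,\\
I^+\wedge I^- & \text{if the pivot has label } b,\\
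(I^+\vee p)\wedge(I^-\vee\n{p}) & \text{if the pivot has label } ab.
\end{cases}
\]
The output $I_{X,L}$ is the partial interpolant of the empty clause. A family of LISs
\emph{has} a step, or a collective, if it is valid for every inconsistent $\Phi$ and
every refutation of $\Phi$, all interpolants being computed from that refutation.

\paragraph{Labeling Notation.}
The \emph{partition} of a variable $p$ is the set $S$ of all $v$ such that $p$ occurs
in $\phi_v$. As in~\cite{GRS13}, the characterization is about \emph{uniform}
labelings. Such a labeling is a rule that specifies a label $L(p,S)$ for each variable
$p$ and nonempty $S\subseteq V$, to be given to all occurrences of $p$ whenever its
partition is $S$. The forced labels are $L(p,S)=a$ for $S\subseteq X$ and $L(p,S)=b$
for $S\cap X=\emptyset$. The \emph{labeling vectors} of a family
$L_1,\ldots,L_m$ are the tuples $(L_1(p,S),\ldots,L_m(p,S))$. Non-uniform labelings
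are discussed in Appendix~\ref{app:nonuniform}.

\paragraph{Collectives of LISs Families.}
The constraints of~\cite{GRS13} on a labeling vector
$(\alpha_1,\ldots,\alpha_{k+1})$ are
\begin{align}
&\alpha_i=a\implies\alpha_j=b && \text{for all distinct } i,j\in[k],\label{cc1}\\
&\alpha_i\preceq\alpha_{k+1} && \text{for all } i\in[k].\label{cc2}
\end{align}
For $n$-GSA, where $k=n$, they are called $CC_{nGSA}$.\footnote{In~\cite{GRS13} the
forced labels are left out of the vectors. This changes nothing. If $|S|=1$, the
vector is all $b$, or has $a$ at one position $i\leq n$ and at $n+1$, and $b$
elsewhere. If $|S|\geq2$, a forced entry is a $b$ among the first $n$ positions or an
$a$ in the last, and cannot take part in a violation.}

Call a vector of labels \emph{exclusive} if, whenever one entry is $a$, all other
entries are $b$. We first use duality to remove the special role of the conclusion
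of a step. After that, exclusivity is the only constraint left.

\begin{lemma}
\label{lem:dual}
Let $L$ be a labeling for $X$, and let $L'$ be obtained by exchanging the labels $a$
and $b$. Then $L'$ is a labeling for $V\setminus X$, and
$I_{V\setminus X,L'}\equiv\neg I_{X,L}$.
\end{lemma}
\begin{proof}
The exchange respects forced labels and commutes with joins. By induction, it negates
every partial interpolant. At a leaf, it swaps the two rules. At a pivot labeled $a$
or $b$, apply De Morgan's laws. At a pivot labeled $ab$, the rule selects $I^+$ if $p$
is false and $I^-$ if $p$ is true, and selection commutes with negation. \qed
\end{proof}

In the next two lemmas, $V$ is the disjoint union of $X_0,X_1,\ldots,X_m$. For
$i\in[m]$, $L_i$ is a labeling for $X_i$, with partial interpolants $I_i(C)$ and
output $I_i$.

\begin{lemma}
\label{lem:suff}
If $L_1,\ldots,L_m$ give every pivot of a refutation an exclusive vector of labels,
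then $\Phi_{X_0}\wedge I_1\wedge\cdots\wedge I_m$ is unsatisfiable.
\end{lemma}
\begin{proof}[by structural induction]
Fix an assignment that satisfies $\Phi_{X_0}$. A \emph{witness} of a clause is a true
literal of it that no $L_i$ labels $a$. The empty clause has no witness, so it is
enough to prove, for each clause $C$ of the refutation:
\[
\text{if } I_1(C),\ldots,I_m(C) \text{ are all true, then } C \text{ has a witness.}
\]

\paragraph{Base case} (leaf).
Let $C$ come from $\Phi_{X_h}$. If $h=0$, take any true literal $\ell$ of $C$.
Otherwise take a true literal $\ell$ of $I_h(C)$, so that $L_h$ labels $\ell$ with
$b$. For each $i\neq h$, the truth of $I_i(C)$ says that all literals that $L_i$
labels $a$ are false. Hence $\ell$ is a witness.

\paragraph{Inductive step} (inner node).
We find a witness of an antecedent that is not its pivot literal. It remains a witness
in $C$, because a join is $a$ only if both arguments are.

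\paragraph{Case 1} (some $L_i$ labels the pivot $a$).
Then $I_i(C)=I_i^+\vee I_i^-$; choose an antecedent whose disjunct is true. By
exclusivity, $I_j(C)=I_j^+\wedge I_j^-$ for all $j\neq i$. So all partial interpolants
of the chosen antecedent are true, and it has a witness. This is not the pivot
literal, which $L_i$ labels $a$.

\paragraph{Case 2} (no $L_i$ labels the pivot $a$).
Choose the antecedent whose pivot literal is false. By the rules for $b$ and $ab$, all
its partial interpolants are true, so it has a witness. This is not the pivot literal,
which is false. \qed
\end{proof}

The induction in~\cite{GRS13} maintains, in effect, that the partial interpolants are
jointly inconsistent at every clause. That can fail at a leaf: a unit clause $p$ with
labels $(b,b)$ has partial interpolants $p$ and $\top$. Allowing a witness is what
removes the need to tighten the constraints and later relax them.

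\begin{lemma}
\label{lem:nec}
If $L_1,\ldots,L_m$ are uniform and some labeling vector is not exclusive, then
$\Phi_{X_0}\wedge I_1\wedge\cdots\wedge I_m$ is satisfiable for some $\Phi$ and some
refutation of $\Phi$.
\end{lemma}
\begin{proof}
Let the vector $(\alpha_1,\ldots,\alpha_m)$ of $(p,S)$ have $\alpha_i=a$ and
$\alpha_j\neq b$, with $i\neq j$. Neither label is $b$, so there are $u\in S\cap X_i$
and $w\in S\cap X_j$. Take new variables $q$ and $r$. Starting from empty formulae, put
the clauses $p$ and $\n{p}\vee q$ in $\phi_u$, and $\n{q}$ in $\phi_w$. To give $p$ the
partition $S$, also put $p\vee r$ in $\phi_v$ for each $v\in S$. Use the refutation
\[
\dfrac{\;p\qquad\dfrac{\n{p}\vee q\qquad\n{q}}{\n{p}}\;}{\bot}
\]
and write $J_h=I_h(\n{p})$. Each $h\in[m]$ is of one of three kinds.
\begin{itemize}
\item $h=i$. According as $L_i$ labels $q$ with $b$, $ab$ or $a$, the formula $J_i$ is
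  $q\wedge\top$, $(\bot\vee q)\wedge(\top\vee\n{q})$ or $\bot\vee q$. Thus
  $I_i=\bot\vee J_i\equiv q$.
\item $h\neq i$ and $\alpha_h\neq b$. The leaf $p$ is in $B$, so $I_h$ is
  $\n{p}\vee J_h$ or $(\top\vee p)\wedge(J_h\vee\n{p})$. Both follow from $\n{p}$.
\item $\alpha_h=b$. Then $h\notin\{i,j\}$, so all three leaves are in $B$ and all their
  literals are labeled $b$. Thus $I_h\equiv\top$.
\end{itemize}
The only clause that can occur in $\Phi_{X_0}$ is $p\vee r$. Hence making $p$ false and
$q,r$ true satisfies $\Phi_{X_0}$ and every $I_h$. \qed
\end{proof}

Together, the three lemmas give the characterization.

\begin{theorem}
\label{thm:main}
Let $(X_1,\ldots,X_k;Y)$ be a step, and let $L_1,\ldots,L_k,L_{k+1}$ be uniform
labelings for $X_1,\ldots,X_k,Y$. The corresponding family of LISs has the step if and
only if all its labeling vectors satisfy \eqref{cc1} and \eqref{cc2}. In particular, a
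uniformly labeled family has $n$-GSA if and only if it satisfies $CC_{nGSA}$.
\end{theorem}
\begin{proof}
Put $X_{k+1}=V\setminus Y$. By Lemma~\ref{lem:dual}, the step \eqref{eq:step} says that
\[
\Phi_{X_0}\wedge I_{X_1,L_1}\wedge\cdots\wedge I_{X_k,L_k}\wedge I_{X_{k+1},L'_{k+1}}
\]
is unsatisfiable. By Lemmas~\ref{lem:suff} and~\ref{lem:nec}, this holds for all $\Phi$
and all refutations exactly when every labeling vector
$(\alpha_1,\ldots,\alpha_k,\alpha'_{k+1})$ of $L_1,\ldots,L_k,L'_{k+1}$ is exclusive.
That is, no two entries form a pair $(a,a)$, $(a,ab)$ or $(ab,a)$. Among the first $k$
entries, this is \eqref{cc1}. For entries $i$ and $k+1$, it says that
$(\alpha_i,\alpha_{k+1})$ is none of $(a,b)$, $(a,ab)$, $(ab,b)$, which is
\eqref{cc2}. \qed
\end{proof}

The last assertion of Theorem~\ref{thm:main} is Theorem~10 of~\cite{GRS13}, and for
$n=2$ it is their Theorem~9. Applying Theorem~\ref{thm:main} to the other steps listed
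in \S\ref{sec:sys} gives the following.

\begin{corollary}
\label{cor:families}
A uniformly labeled family of LISs has one of the collectives below if and only if all
its labeling vectors, forced labels included, meet the stated condition.
\begin{itemize}
\item $n$-SA: $(\alpha_1,\ldots,\alpha_n)$ is exclusive, where $\alpha_i$ is the label
  for $\{i\}$.
\item $n$-PI: $\alpha_0\preceq\cdots\preceq\alpha_n$, where $\alpha_i$ is the label for
  $[i]$.
\item $n$-STI: each triple $(\alpha_i,\beta_{i+1},\alpha_{i+1})$ satisfies \eqref{cc1}
  and \eqref{cc2}, where $\alpha_i$ and $\beta_i$ are the labels for $[i]$ and $\{i\}$.
\item $T$-TI: at each node, the labels of the children form an exclusive vector, and
  each of them is $\preceq$ the label of the node.
\end{itemize}
\end{corollary}

\paragraph{Collectives of Single LISs.}
A single uniform LIS gives each variable $p$ one label $\lambda(p)$, used in every
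configuration in which $p$ is shared. It has a collective if all the families it
induces do. Theorems~14--16 of~\cite{GRS13} now follow directly.

\begin{corollary}
\label{cor:single}
Every single uniform LIS has PI. It has any one of SA, BGSA, GSA, STI and TI if and
only if $\lambda(p)\neq a$ for all $p$.
\end{corollary}
\begin{proof}
As a configuration grows, the label of $p$ moves along $b\preceq\lambda(p)\preceq a$.
So \eqref{cc2} always holds, and for PI \eqref{cc1} is vacuous. If $\lambda(p)\neq a$,
then $\alpha_i=a$ means $S\subseteq X_i$, which gives \eqref{cc1}. Suppose that
$\lambda(p)=a$. Each of the five collectives includes a step with nonempty $X_1$ and
$X_2$, and a partition $S$ that meets both violates \eqref{cc1}. \qed
\end{proof}

\section{Conclusions}

For uniformly labeled LISs applied to a common propositional refutation, the
constraints of~\cite{GRS13} amount, after dualizing the conclusion, to one rule: if one
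labeling marks a variable $a$, all others mark it $b$. Under this rule, a model of the
interpolants and of the unabstracted clauses would yield a true literal in the empty
clause. When the rule is violated, two resolution steps suffice to break the
collective. We have not revisited the black-box results of~\cite[\S3]{GRS13}, nor
considered first-order theories.

\begin{thebibliography}{99}

\bibitem{CH16}
J.~Christ and J.~Hoenicke.
Proof tree preserving tree interpolation.
\emph{J. Autom. Reasoning}, 57(1), 2016.

\bibitem{DS10}
V.~D'Silva.
Propositional interpolation and abstract interpretation.
In \emph{ESOP}, 2010.

\bibitem{DKPW10}
V.~D'Silva, D.~Kroening, M.~Purandare, and G.~Weissenbacher.
Interpolant strength.
In \emph{VMCAI}, LNCS 5944, pages 129--145, 2010.

\bibitem{GRS13}
A.~Gurfinkel, S.~F. Rollini, and N.~Sharygina.
Interpolation properties and SAT-based model checking.
In \emph{ATVA}, 2013. Numbering follows arXiv:1212.4650.

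\bibitem{H95}
G.~Huang.
Constructing Craig interpolation formulas.
In \emph{COCOON}, 1995.

\bibitem{JKRS14}
P.~Jan\v{c}\'ik, J.~Kofro\v{n}, S.~F. Rollini, and N.~Sharygina.
On interpolants and variable assignments.
In \emph{FMCAD}, 2014.

\bibitem{JM05}
R.~Jhala and K.~L. McMillan.
Interpolant-based transition relation approximation.
In \emph{CAV}, 2005.

\bibitem{Kra97}
J.~Kraj\'i\v{c}ek.
Interpolation theorems, lower bounds for proof systems, and independence results for
bounded arithmetic.
\emph{J. Symb. Log.}, 62(2), 1997.

\bibitem{McM03}
K.~L. McMillan.
Interpolation and SAT-based model checking.
In \emph{CAV}, 2003.

\bibitem{McM06}
K.~L. McMillan.
Lazy abstraction with interpolants.
In \emph{CAV}, 2006.

\bibitem{Pud97}
P.~Pudl\'ak.
Lower bounds for resolution and cutting plane proofs and monotone computations.
\emph{J. Symb. Log.}, 62(3), 1997.

\bibitem{Rol14}
S.~F. Rollini.
\emph{Craig Interpolation and Proof Manipulation: Theory and Applications to Model
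Checking}.
PhD thesis, Universit\`a della Svizzera italiana, 2014.

\bibitem{RSS12}
S.~F. Rollini, O.~Sery, and N.~Sharygina.
Leveraging interpolant strength in model checking.
In \emph{CAV}, 2012.

\bibitem{Rum26}
P.~R\"ummer.
Craig interpolation in program verification.
arXiv:2602.08532, 2026.

\end{thebibliography}

\appendix

\section{Non-uniform Labelings}
\label{app:nonuniform}

An extension to differently labeled occurrences is mentioned, without details,
in~\cite{GRS13}. Lemmas~\ref{lem:dual} and~\ref{lem:suff} do not assume uniformity, so
we obtain it in the following form.

\begin{proposition}
Fix a step $(X_1,\ldots,X_k;Y)$.
\begin{enumerate}
\item For any refutation and any labelings, the step is valid if the vector of labels
  of every literal of every leaf satisfies \eqref{cc1} and \eqref{cc2}.
\item For each $(p,S)$, fix a nonempty set of permitted vectors that respect the forced
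  labels, and let each leaf occurrence of $p$ take any of them. The step is valid for
  all $\Phi$, all refutations and all such choices if and only if every permitted
  vector satisfies \eqref{cc1} and \eqref{cc2}.
\end{enumerate}
\end{proposition}
\begin{proof}
For the first part, dualize the last labeling. As in Theorem~\ref{thm:main}, all leaf
vectors become exclusive. The join of two exclusive vectors is exclusive: if it has $a$
in some position, then so do both vectors, and both have $b$ elsewhere. Hence all pivot
vectors are exclusive, and Lemma~\ref{lem:suff} applies.

In the second part, sufficiency follows from the first. For necessity, select one
permitted vector for each $(p,S)$, including a violating one, and apply
Theorem~\ref{thm:main} to the resulting uniform family. \qed
\end{proof}

For one fixed non-uniform family, the constraints on leaves need not be necessary. In
both configurations of $2$-SA, label positive shared literals $a$ and negative ones
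$b$. Positive shared literals get the vector $(a,a)$. Yet every pivot gets $(ab,ab)$,
$(a,b)$ or $(b,a)$, so $2$-SA holds by Lemma~\ref{lem:suff}.

\end{document}
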